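# The value of knowing the bias in ergodic Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

`IMED-RL` treats an ergodic Markov decision process (MDP) as one bandit per state, coupled through the optimal bias. It attains the Burnetas–Katehakis regret constant, which is a sum over states. We study how far this constant can be lowered when the learner is told a $d$-dimensional affine space containing the optimal bias. For finite ergodic MDPs with Bernoulli rewards, we give an algorithm, not computationally efficient, that attains the optimal constant on every instance. When $d=0$, the sum over states becomes a minimum. In general, with at most $A$ actions per state, the constant is at most $\binom{d+A+1}{A}$ times a factor depending only on $A$, the smallest gap and a mixing time.

Our main result is that the exponent $A$ is sharp. For each fixed $A\ge2$ and all large $d$, we construct an ergodic MDP, with inverse gap and mixing time polylogarithmic in $d$, on which every consistent learner has asymptotic regret $\Omega(d^A/\log^2d)\cdot\log T$. This holds even when the transitions are known. The construction rests on a Reed–Solomon code and may use exponentially many states. It also gives a minimax lower bound $\Omega(\sqrt{d^AT}/\log^4d)$ for $T\ge d^A$.

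**Keywords:** average reward, ergodic MDP, regret lower bound, linear realizability

## 1. Introduction

We consider a finite MDP $\mathbf M$ with states $\mathcal S$, action sets $\mathcal A_s$ of size at most $A$, and set of state-action pairs $\mathcal X$. Playing $x=(s,a)$ produces a Bernoulli reward of mean $\mathbf m(x)$ and, independently, a next state drawn from $\mathbf p(x)$. The learner follows a single trajectory and knows neither $\mathbf m$ nor $\mathbf p$.

**Assumption 1 (Ergodicity).** Every stationary deterministic policy induces an irreducible chain.

**Gain and bias.** The optimal gain $\mathbf g^{\mathbf M}$ and the optimal bias $\mathbf b^{\mathbf M}$, the latter up to an additive constant, are characterized by
$$\min_{a\in\mathcal A_s}\Delta_{s,a}(\mathbf M)=0\ \text{ for all }s,\qquad \Delta_{s,a}(\mathbf M)=\mathbf g^{\mathbf M}+\mathbf b^{\mathbf M}(s)-\mathbf m(s,a)-\mathbf p(s,a)\mathbf b^{\mathbf M}.\tag{1}$$
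The pairs with zero gap are called optimal and form the set $\mathcal O(\mathbf M)$. If $N_x(T)$ counts the plays of $x$, the regret is
$$\mathcal R(\mathbf M,T)=T\mathbf g^{\mathbf M}-\mathbb E\sum_{t\le T}r_t=\sum_x\Delta_x(\mathbf M)\,\mathbb E N_x(T)+O(1).\tag{2}$$

The bias is the only global object needed by `IMED-RL` (Pesquerel and Maillard, 2022). Given an estimate of it, that algorithm solves a separate bandit problem in each state. Its authors discuss two kinds of side information, known supports and known rewards. Under both, the regret remains a sum over states. We ask what changes when the side information concerns the bias itself.

**Assumption 2 (Bias information).** The learner knows a set $V\subseteq\mathbb R^{\mathcal S}$ such that $\mathbf b^{\mathbf M}\in V+\mathbb R\mathbf 1$.

Unless stated otherwise, $V$ is an affine space of dimension $d$. Nothing is assumed about the biases of other policies. We write $\mathfrak M(V)$ for the class of MDPs satisfying both assumptions. A learner is *consistent* on a class if its regret is $o(T^\alpha)$ on every member, for every $\alpha>0$.

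**Definition 1 (Forget time).** Let $H\ge1$. The MDP $\mathbf M$ has *forget time at most $H$* if there is a law $\nu$ on $\mathcal S$ with the following property. For every stationary deterministic policy and every initial state, some randomized stopping time of mean at most $H$ stops the chain with law $\nu$.

This is the forget time of Lovász and Winkler (1998), made uniform over policies. It is finite in every ergodic MDP, since $\nu$ can be a point mass. It is at most $1/\rho$ if $\mathbf p(x)\ge\rho\nu$ for all $x$.

**Related work.** Burnetas and Katehakis (1997) found the optimal constant for unstructured ergodic MDPs. Boone and Maillard (2025) and Boone (2025) treat communicating MDPs. Graves and Lai (1997) and Ok et al. (2018) give the lower bound for general structured classes and attain it under regularity conditions. Ok et al. also show that Lipschitz rewards and transitions give a constant bounded independently of $|\mathcal S|$.

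Linear realizability of the optimal value alone has mostly been studied in planning. The TensorPlan algorithm of Weisz et al. (2021) has query complexity $d^{O(A)}$ when its other parameters are fixed. It multiplies together the Bellman residuals of all actions, and we borrow this idea. Exponential lower bounds are known with exponentially many actions (Wang et al., 2021), and with a number of actions growing as a power of the dimension and the horizon (Weisz et al., 2022). Those bounds do not determine the growth in $d$ for fixed $A$. To our knowledge, no lower bound of order $d^A$, even up to logarithms, was known.

**Outline and contribution.** Section 2 recalls the general lower bound and evaluates it when the bias is known. Sections 3 and 4 attain the bound on all of $\mathfrak M(V)$ and control it independently of $|\mathcal S|$. Section 5 contains the main result, an example with matching dependence on $d$ up to logarithms. Full proofs are in the appendices.

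## 2. Regret lower bound

Let $\mathrm{KL}_x(\mathbf M,\mathbf M')$ be the sum of the divergences between the reward laws and between the transition laws at $x$. We use the convention $0\cdot\infty=0$.

**Definition 2 (Regret constant).** A model $\mathbf M'\in\mathfrak M(V)$ is *confusing* for $\mathbf M$ if it equals $\mathbf M$ on $\mathcal O(\mathbf M)$, all the $\mathrm{KL}_x(\mathbf M,\mathbf M')$ are finite, and $\mathbf g^{\mathbf M'}>\mathbf g^{\mathbf M}$. An allocation $\eta\ge0$ on the suboptimal pairs is *feasible* if
$$\sum_x\eta(x)\,\mathrm{KL}_x(\mathbf M,\mathbf M')\ge1\quad\text{for every confusing }\mathbf M'.$$
The constant $c_V(\mathbf M)$ is the infimum of the cost $\sum_x\eta(x)\Delta_x(\mathbf M)$ over feasible allocations.

**Theorem 3 (Graves and Lai, 1997; Ok et al., 2018).** *For any set $V$, every learner consistent on $\mathfrak M(V)$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R(\mathbf M,T)}{\log T}\ge c_V(\mathbf M)\qquad\text{for all }\mathbf M\in\mathfrak M(V).$$
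*The same holds for a subclass of $\mathfrak M(V)$, with the confusing models restricted to that subclass.*

**Known bias.** Put $\gamma_s=\mathbf g^{\mathbf M}+\mathbf b^{\mathbf M}(s)$. The *potential* of a mean reward $m$ and a transition law $p$ is $m+p\,\mathbf b^{\mathbf M}$. For a suboptimal pair, let $\underline{\mathbf K}_{s,a}$ be the infimum of the divergence from its law to laws of potential greater than $\gamma_s$. The pair is *critical* if $\underline{\mathbf K}_{s,a}<\infty$. The bandit at state $s$ has constant
$$c_s(\mathbf M)=\sum_{a:\,(s,a)\text{ critical}}\frac{\Delta_{s,a}(\mathbf M)}{\underline{\mathbf K}_{s,a}},$$
and the constant of `IMED-RL` is $\sum_sc_s(\mathbf M)$.

**Proposition 4 (Sum or minimum).** *Let $\mathbf M\in\mathfrak M(V)$.*

1. *If $V$ is an open subset of $\mathbb R^{\mathcal S}$, then $c_V(\mathbf M)=\sum_sc_s(\mathbf M)$.*
2. *If $V$ is a single point, then $c_V(\mathbf M)=\min_sc_s(\mathbf M)$.*

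Thus an approximation of the bias, however accurate, does not change the constant. With the exact bias, the gain can only increase if some action improves in every state, so it is enough to inspect one state.

## 3. The CERTIFY algorithm

The algorithm estimates the MDP, explores, tests its candidate policy, and falls back on uniform exploration if the test fails. This scheme is classical; see Graves and Lai (1997) and Dong and Ma (2023). Our test ignores losses below a slowly vanishing tolerance. This lets us dispense with continuity assumptions on $c_V$ and with uniqueness of the optimal policy.

**Empirical quantities.** For a vector of counts $n$, let $\widehat{\mathbf M}[n]$ be the empirical MDP built from the first $n(x)$ outcomes of each pair $x$. Let $\|\cdot\|$ be the supremum norm on mean rewards and transition probabilities, and $\|\cdot\|_O$ its restriction to a set $O$ of pairs. The loss of a policy $\pi$ is $\mathrm{loss}(\pi,\mathbf M')=\mathbf g^{\mathbf M'}-\mathbf g_\pi^{\mathbf M'}$.

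To *request* $(s,a)$ is to follow a given policy until $s$ is reached, and then play $a$. To *fill* a pair to $n$ is to request it until it has been played at least $n$ times in total.

**Safe allocations.** Put $\varepsilon_k=k^{-1/8}$. Given a model $\mathbf M_k$, a set of pairs $O_k$ and a policy $\pi_k$, consider allocations $\eta\in[0,k]^{\mathcal X}$ that vanish on $O_k$. Such an allocation is *safe* if $\sum_x\eta(x)\mathrm{KL}_x(\widetilde{\mathbf M},\mathbf M')\ge1$ whenever
$$\|\widetilde{\mathbf M}-\mathbf M_k\|\le\varepsilon_k,\qquad \mathbf M'\in\mathfrak M(V),\qquad\|\mathbf M'-\mathbf M_k\|_{O_k}\le\varepsilon_k,\qquad\mathrm{loss}(\pi_k,\mathbf M')\ge\frac1{2\log k}.$$

**Algorithm 1 (`CERTIFY`).** For epochs $k=2,3,\dots$:

1. Using a fixed policy, fill every pair to $\lceil\sqrt k\rceil$. Set $\mathbf M_k=\widehat{\mathbf M}[\lceil\sqrt k\rceil]$.
2. Set $O_k=\{x:\Delta_x(\mathbf M_k)\le k^{-1/10}\}$, or $O_k=\mathcal X$ if $\mathbf M_k$ is not ergodic. Let $\pi_k$ choose in each state the first action whose pair is in $O_k$. Let $\eta_k$ be a safe allocation whose cost in $\mathbf M_k$ is within $1/k$ of the infimum. If there is none, or if $\mathbf M_k$ is not ergodic, set $\eta_k=0$.
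3. Using $\pi_k$, fill each pair $x$ to $n_k(x)$. Here $n_k(x)=k^3$ on $O_k$, and elsewhere
$$n_k(x)=\Big\lceil\sqrt k+\sum_{j\le k}(1+j^{-1/4})\eta_j(x)\Big\rceil.$$
4. Test whether $\sum_xn_k(x)\mathrm{KL}_x(\widehat{\mathbf M}[n_k],\mathbf M')\ge k+\sqrt k$ for every $\mathbf M'\in\mathfrak M(V)$ with $\mathrm{loss}(\pi_k,\mathbf M')\ge1/\log k$.
5. If the test succeeds, play $\pi_k$ for $\lceil e^k\rceil$ steps. Otherwise, use $\pi_k$ to fill every pair to $k^2$, and then play an optimal policy of $\widehat{\mathbf M}[k^2]$ for $\lceil e^k\rceil$ steps.

## 4. Regret of CERTIFY

**Theorem 5 (Asymptotic optimality).** *For every affine space $V$ and every $\mathbf M\in\mathfrak M(V)$, the regret of `CERTIFY` is $(c_V(\mathbf M)+o(1))\log T$.*

The $o(1)$ term depends on the whole instance, including its number of states. The leading constant has a bound that does not.

**Theorem 6 (Upper bound on the constant).** *Let $V$ be affine of dimension $d$. Suppose that $\mathbf M\in\mathfrak M(V)$ has forget time at most $H$ and that its nonzero gaps are at least $\Delta\in(0,1]$. Then*
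$$c_V(\mathbf M)\le\binom{d+A+1}{A}\,\frac{A^3(2H)^{2A+1}}{\Delta^{2A-2}}.$$
*Moreover, some feasible allocation is supported on at most $A^2\binom{d+A+1}{A}$ states.*

**Sketch of proof.** Insert the gain and bias of a confusing model into the Bellman equation of $\mathbf M$. At some state, all the residuals are positive. At any state, the product of the residuals is a polynomial of degree at most $A$ in $d+1$ variables. It is therefore enough to explore states whose polynomials span those of all other states. Appendix D makes this quantitative.

## 5. A hard instance

In this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$.

**Theorem 7 (The exponent $A$ is necessary).** *Fix $A\ge2$. For every sufficiently large $d$, there are a linear space $V$ of dimension at most $d$ and an MDP $\mathbf M\in\mathfrak M(V)$, with $A$ actions per state, such that:*

1. *All transition probabilities are positive, and the forget time is $O(\log^{13}d)$.*
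2. *The optimal policy is unique, and all nonzero gaps equal some $\Delta=\Omega(\log^{-2}d)$.*
3. *Every feasible allocation is supported on at least $(d/4A)^A$ states, and*
$$c_V(\mathbf M)\ge3\Delta\Big(\frac d{4A}\Big)^A=\Omega\Big(\frac{d^A}{\log^2d}\Big).$$

*The same lower bound on $\liminf\mathcal R(\mathbf M,T)/\log T$ holds for learners that are consistent only on the members of $\mathfrak M(V)$ with the same transitions as $\mathbf M$.*

For fixed $A$, Theorems 6 and 7 show that the worst constant, over instances with these bounds on gap and forget time, is $d^A$ up to polylogarithmic factors. The worst-case size of the smallest feasible support is $\Theta(d^A)$, with no logarithmic loss.

**Corollary 8 (Minimax regret).** *Take $V$ and the transitions of Theorem 7. For every $T\ge d^A$ and every learner, some $\mathbf M'\in\mathfrak M(V)$ with these transitions satisfies*
$$\mathcal R(\mathbf M',T)=\Omega\big(\sqrt{d^AT}/\log^4d\big).$$

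**Sketch of proof.** The hypotheses are the words $y$ of a code with $\Omega(d^A)$ words. A state is a score function $f$ on the code, and its bias under hypothesis $y$ is proportional to $f(y)$. In expectation, action $a$ raises all scores slightly and subtracts one from the scores in a set $E_a(f)$.

Hypothesis $y$ satisfies the Bellman equation at $f$ unless $y$ belongs to every $E_a(f)$. We choose sets that share at most one word, so each state tests at most one hypothesis. The difficulty is to keep the scores bounded, above and below and under every action, inside a space of dimension $d$. The parity checks of the code make this possible (Lemma 9). A smooth norm then turns that lemma into a rapidly mixing MDP (Lemma 10), in the manner of Blackwell's (1956) approachability argument.

## 6. Conclusion

Exact linear information on the bias gives a bound on the regret constant that is free of the number of states. One state suffices when the bias is known. For fixed $A$, order $d^A$ states are sufficient, and sometimes necessary, when it has $d$ free parameters. We have not determined the optimal dependence on $H$ and $\Delta$. We also leave open whether Theorem 7 holds with polynomially many states.

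## Appendix A. Technical results

We use the following standard facts.

**(F1) Hitting times.** In an ergodic MDP, under any learner and after any history, a given state is reached within $|\mathcal S|$ steps with probability bounded away from zero. Indeed, for every nonempty $U\subsetneq\mathcal S$, some state outside $U$ enters $U$ with positive probability under every action, since otherwise some policy would avoid $U$. Hitting times therefore have geometric tails. Each state is also visited linearly often with probability tending to one.

**(F2) Regularity.** Ergodic models form a relatively open set, and adding transitions preserves ergodicity. On this set, the gain and normalized bias of each policy are rational functions of the model. By uniqueness in (1), the optimal gain and bias are continuous selections among these finitely many functions. They are thus locally Lipschitz and semialgebraic.

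**(F3) Łojasiewicz inequality** (Bochnak et al., 1998, §2.6). Let $F,G$ be continuous semialgebraic functions on a compact semialgebraic set, with $G=0$ wherever $F=0$. Then $|G|^j\le C|F|$ for some integer $j\ge1$ and some $C$.

**(F4) Optimal design** (Kiefer and Wolfowitz, 1960). Given finitely many vectors $v_i$ in a space of dimension $D$, there is a probability vector $\omega$ such that $\xi(v_i)^2\le D\sum_j\omega_j\xi(v_j)^2$ for all $i$ and all linear forms $\xi$.

**(F5) Smoothness** (Dümbgen et al., 2010). Let $\kappa\ge2$ and $z\ne0$, and let $\psi$ be the gradient of $\|\cdot\|_\kappa$ at $z$. Then $\psi$ has dual norm one, and for all $z'$,
$$\|z+z'\|_\kappa^2\le\|z\|_\kappa^2+2\|z\|_\kappa\langle\psi,z'\rangle+(\kappa-1)\|z'\|_\kappa^2.$$

## Appendix B. Proofs for Section 2

*Proof of Theorem 3.* We include the usual argument for completeness. Let $\mathbf M'$ be confusing. At some state $s$, no action is optimal in both models. Otherwise a common optimal policy would have the same gain in both.

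Let $E$ be the event that $\mathbf M$-optimal actions are played at $s$ at least $cT$ times. For small $c$, (F1) and consistency give $\mathbb P_{\mathbf M}(E)\to1$. Consistency also gives $\mathbb P_{\mathbf M'}(E)=o(T^{\alpha-1})$ for every $\alpha>0$. By the chain rule and data processing,
$$\sum_x\mathbb E_{\mathbf M}N_x(T)\,\mathrm{KL}_x(\mathbf M,\mathbf M')\ge\mathbb P_{\mathbf M}(E)\log\frac1{\mathbb P_{\mathbf M'}(E)}-\log2\ge(1-o(1))\log T.$$
If the lower limit in the theorem is finite, take a subsequence that realizes it and along which $\mathbb E_{\mathbf M}N_x(T)/\log T$ converges for every suboptimal $x$. The limit is feasible, and (2) gives the result. ∎

*Proof of Proposition 4.* Fix $\epsilon>0$. For a critical pair $x=(s,a)$, choose a law with potential above $\gamma_s$ and divergence at most $\underline{\mathbf K}_x+\epsilon$. Along the segment joining $(\mathbf m(x),\mathbf p(x))$ to it, the potential is affine and the divergence is convex. Hence, for all small $t\ge0$, there is a law $\Lambda_x^t$ with potential $\gamma_s+t$ and divergence at most $\underline{\mathbf K}_x+\epsilon$, and it depends continuously on $t$. Substituting such laws removes no transition, so it preserves ergodicity.

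(1) Substitute $\Lambda_x^t$ at a single pair. For $t>0$ the optimal gain increases, by ergodicity. At $t=0$ the bias is unchanged, so by (F2) the new model lies in $\mathfrak M(V)$ for small $t$. Letting $\epsilon\to0$, feasibility forces $\eta(x)\ge1/\underline{\mathbf K}_x$.

Conversely, a confusing model has a pair $(s,a)$ of potential above $\gamma_s$, since otherwise its gain would be at most $\mathbf g^{\mathbf M}$. That pair is critical. The allocation $1/\underline{\mathbf K}_x$ on critical pairs is therefore feasible.

(2) A confusing model now has bias $\mathbf b^{\mathbf M}$ and a larger gain. By (1), it has an action of potential above $\gamma_s$ in every state $s$. The allocation $1/\underline{\mathbf K}_{s,a}$ on the critical pairs of any one state is thus feasible, and $c_V\le\min_sc_s$.

For the reverse inequality we may assume that every state has a critical pair. Let $\eta$ be feasible. Put $v_s=\min_a\eta(s,a)\underline{\mathbf K}_{s,a}$, the minimum being over critical pairs. Substitute $\Lambda^t$ at a minimizing pair in each state, with a common $t>0$. The new model satisfies (1) with gain $\mathbf g^{\mathbf M}+t$ and bias $\mathbf b^{\mathbf M}$, so it is confusing. Letting $\epsilon\to0$ gives $\sum_sv_s\ge1$. The cost of $\eta$ is at least $\sum_sv_sc_s\ge\min_sc_s$. ∎

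## Appendix C. Proof of Theorem 5

Fix $\mathbf M$ and write $O=\mathcal O(\mathbf M)$. The constant $c_V(\mathbf M)$ is finite by Theorem 6, whose proof does not use this appendix. We call a sequence *negligible* if it decays faster than every power of $k$.

View the outcomes of each pair as an i.i.d. sequence drawn in advance. Let $G_k$ be the event that every estimate based on the first $n\ge\sqrt k$ outcomes of a pair is within $\varepsilon_k/3$ of its true value. Let $\bar G_k=\bigcap_{\sqrt k\le j\le k}G_j$. By Hoeffding's inequality, $\mathbb P(\bar G_k^c)$ is negligible. For large $k$, (F2) shows that on $G_k$ we have $O_k=O$, so that $\pi_k$ is a fixed optimal policy $\pi^\circ$.

**Step 1: on $G_k$, for large $k$, the allocation $\eta_k$ is safe and costs at most $c_V(\mathbf M)+o(1)$.**

Take a feasible allocation that is positive on every suboptimal pair. Multiply it by $1+\epsilon$ and call the result $\eta$. Its cost can be made arbitrarily close to $c_V(\mathbf M)$. The gaps of $\mathbf M_k$ converge to those of $\mathbf M$, uniformly on $G_k$. It thus suffices to show that $\eta$ is safe on $G_k$ for all large $k$.

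Suppose not. Along a subsequence there are $\widetilde{\mathbf M}_k\to\mathbf M$ and $\mathbf M'_k\in\mathfrak M(V)$ with
$$\sum_x\eta(x)\mathrm{KL}_x(\widetilde{\mathbf M}_k,\mathbf M_k')<1,\qquad\|\mathbf M_k'-\mathbf M\|_O\le2\varepsilon_k,\qquad\mathrm{loss}(\pi^\circ,\mathbf M_k')\ge\frac1{2\log k}.\tag{3}$$
By compactness we may assume $\mathbf M_k'\to\mathbf M'_\infty$. The limit equals $\mathbf M$ on $O$. By lower semicontinuity, $\sum_x\eta(x)\mathrm{KL}_x(\mathbf M,\mathbf M'_\infty)\le1$. All these divergences are therefore finite, and $\mathbf M'_\infty$ is ergodic.

Choose a closed ball $\mathcal B$ of ergodic models around $\mathbf M'_\infty$, on which all divergences from $\mathbf M$ are finite and $\sum_x\eta(x)\mathrm{KL}_x(\mathbf M,\cdot)<1+\epsilon$. This ball contains no confusing model. So, on the compact semialgebraic set $\mathcal B\cap\mathfrak M(V)$, the function $\mathrm{loss}(\pi^\circ,\cdot)$ vanishes wherever $\|\cdot-\mathbf M\|_O$ does. Now (F3) and (3) give $(2\log k)^{-j}\le2Ck^{-1/8}$ along the subsequence, which is impossible.

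**Step 2: on $\bar G_k$, for large $k$, the test succeeds.**

Let $\mathbf M'$ be one of the models tested. If $\|\mathbf M'-\widehat{\mathbf M}[n_k]\|_O>\varepsilon_k/3$, Pinsker's inequality bounds the test statistic below by $2k^3\varepsilon_k^2/9\ge k+\sqrt k$.

Otherwise, for every $j\in[\sqrt k,k]$,
$$\|\widehat{\mathbf M}[n_k]-\mathbf M_j\|\le\varepsilon_j,\qquad\|\mathbf M'-\mathbf M_j\|_O\le\varepsilon_j,\qquad\mathrm{loss}(\pi^\circ,\mathbf M')\ge\frac1{2\log j}.$$
Each such $\eta_j$ is safe by Step 1. The statistic is thus at least $(1+k^{-1/4})(k-\sqrt k)\ge k+\sqrt k$.

**Step 3: the blocks of length $\lceil e^k\rceil$ cost $O(1)$ in total.**

For large $k$, every suboptimal policy has loss at least $1/\log k$ in $\mathbf M$. If such a policy passes the test, then
$$\sum_xn_k(x)\mathrm{KL}_x(\widehat{\mathbf M}[n_k],\mathbf M)\ge k+\sqrt k.$$
For a fixed count vector $n$, the method of types gives
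$$\mathbb P(\widehat{\mathbf M}[n]=\widetilde{\mathbf M})\le\exp\Big(-\sum_xn(x)\mathrm{KL}_x(\widetilde{\mathbf M},\mathbf M)\Big).$$
The pair $(n_k,\widehat{\mathbf M}[n_k])$ has polynomially many possible values. A suboptimal policy therefore passes with probability at most $\mathrm{poly}(k)e^{-k-\sqrt k}$. The fallback policy is suboptimal with probability $O(e^{-ck^2})$, by Hoeffding's inequality and (F2). Both bounds remain summable after multiplication by $\lceil e^k\rceil$.

**Step 4: the requests.**

Only epochs $k\le K=\lfloor\log T\rfloor+2$ can begin by time $T$. Line 1 of the algorithm makes $O(\sqrt K)$ requests in total, each of expected cost $O(1)$ by (F1).

The time spent on requests in epoch $k$ has second moment polynomial in $k$. By Cauchy–Schwarz, its expected cost on $\bar G_k^c$ is summable over $k$.

On $\bar G_k$, for large $k$, there is no fallback and following $\pi_k$ costs nothing. Over all such epochs, line 3 requests a suboptimal pair $x$ at most
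$$1+\sqrt K+\sum_{j\le K}(1+j^{-1/4})\eta_j(x)$$
times. Since $\eta_j\le j$ and $\mathbb P(G_j^c)$ is negligible, Step 1 gives $\mathbb E\sum_x\eta_j(x)\Delta_x(\mathbf M)\le c_V(\mathbf M)+o(1)$.

By (2), the regret is at most $(c_V(\mathbf M)+o(1))K$. The algorithm is therefore consistent, and Theorem 3 gives the matching lower bound. ∎

## Appendix D. Proof of Theorem 6

Write $g$, $b$ and $\Delta_x$ for the gain, bias and gaps of $\mathbf M$, with $b\in V$. Let $\star$ be an optimal policy, and let $\mathrm{sp}$ denote the span. By Definition 1 and optional stopping, for every policy $\pi$, function $w$ and number $c\ge0$,
$$w-\mathbf p_\pi w\le c\quad\Longrightarrow\quad\max w-\nu w\le Hc.\tag{4}$$
Since $-g\le b-\mathbf p_\star b\le1-g$, applying (4) to $b$ and to $-b$ gives $\mathrm{sp}(b)\le H$. Hence $\Delta_x\le2H$ for all $x$.

For $(g',b')\in\mathbb R\times V$, define
$$\ell_{s,a}=g'+b'(s)-\mathbf m(s,a)-\mathbf p(s,a)b',\qquad Q_s=\prod_{a\in\mathcal A_s}\ell_{s,a}.$$
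The polynomials $Q_s$ lie in a space of dimension $D=\binom{d+A+1}{A}$.

Group the states according to their number $i\ge1$ of optimal actions and their number $j$ of suboptimal actions. In each group with $j\ge1$, let $\omega$ be the design (F4) for the polynomials $Q_s$. On suboptimal pairs, set
$$\eta(s,a)=\omega_s\,D\,(2H)^{2A}\Delta^{-(2A-2)}.$$
There are at most $A^2$ groups, so the cost of $\eta$ is within the claimed bound. It remains to prove that $\eta$ is feasible.

Let $\mathbf M'$ be confusing, with gain $g'$ and bias $b'\in V$. Put $t=g'-g>0$ and $w=b'-b$. Then
$$\ell_{s,a}=\Delta_{s,a}+\zeta_{s,a},\qquad\text{where }\zeta_{s,a}=t+w(s)-\mathbf p(s,a)w.$$
Let $u=\max_s\min_a\zeta_{s,a}$, attained at a state $s^\circ$. Evaluating at a maximizer of $w$ shows that $u\ge t>0$.

**Size of the residuals.** A policy $\pi$ that minimizes $\zeta$ in every state satisfies $w-\mathbf p_\pi w\le u-t$. On optimal pairs the two models agree, so $\zeta_x=\Delta_x(\mathbf M')\ge0$ there, which gives $\mathbf p_\star w-w\le t$. Applying (4) to $w$ and to $-w$ yields $\mathrm{sp}(w)\le Hu$. Consequently:

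- $|\ell_x|\le2Hu$ on optimal pairs;
- $|\ell_x|\le2H(1+u)$ on all pairs;
- $1+\mathrm{sp}(b')\le2H(1+u)$.

**A state with a large product.** Let $(i,j)$ be the group of $s^\circ$. Since $\Delta+u\ge\Delta(1+u)$,
$$Q_{s^\circ}\ge u^i(1+u)^j\Delta^j>0.\tag{5}$$

**Large products carry information.** Fix a state $s$ in that group, and let $I_s=\sum_a\mathrm{KL}_{s,a}(\mathbf M,\mathbf M')$. Only suboptimal actions contribute to this sum. Some pair $x=(s,a)$ is optimal in $\mathbf M'$. If it is also optimal in $\mathbf M$, then $\ell_x=0$ and $Q_s=0$. In particular, (5) forces $j\ge1$. If $x$ is suboptimal in $\mathbf M$, Pinsker's inequality gives
$$|\ell_x|=|(\mathbf m'-\mathbf m)(x)+(\mathbf p'-\mathbf p)(x)b'|\le2H(1+u)\sqrt{I_s}.$$
In both cases,
$$|Q_s|\le(2H)^Au^i(1+u)^j\sqrt{I_s}.\tag{6}$$

Evaluation at $(g',b')$ is a linear form on polynomials, so (F4) gives $Q_{s^\circ}^2\le D\sum_s\omega_sQ_s^2$, with the sum over the group. Together with (5), (6) and $j\le A-1$, this yields
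$$1\le D\,(2H)^{2A}\Delta^{-(2A-2)}\sum_s\omega_sI_s.$$
Hence $\eta$ is feasible.

For the statement on supports, choose in each group a basis of maximal volume among the $Q_s$. By Cramer's rule, every polynomial of the group has coordinates in $[-1,1]$ in that basis. Thus $Q_{s^\circ}^2\le D\sum_{s\in\text{basis}}Q_s^2$. The argument above applies with $\omega$ replaced by the indicator of the basis. ∎

## Appendix E. Proof of Theorem 7 and Corollary 8

### E.1 The code and its tables

Let $q=2^n$ be the largest power of two with $2Aq\le d$, so that $q>d/4A$. Let $Y$ be the set of polynomials of degree less than $A$ over $\mathbb F_q$. Then $|Y|=q^A$.

Fix $2A-1$ distinct points of $\mathbb F_q$, and call the values $y_1,\dots,y_{2A-1}$ of $y$ at these points its *coordinates*. Any $A$ coordinates determine $y$. Identifying $\mathbb F_q$ with $\mathbb F_2^n$ splits each coordinate into $n$ *bits*, which are $\mathbb F_2$-linear functions of $y$.

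A *table* is one of the following partitions of $Y$. Its parts are called *cells*.

- **Coordinate tables.** For each $i$, partition $Y$ according to $y_i$.
- **Check tables.** For each set $I$ of $A$ coordinates and each bit $\beta$ of any coordinate, write $\beta=\beta_1+\dots+\beta_r$ as a sum of $r\le An$ bits of the coordinates in $I$. For each $1\le j<r$, partition $Y$ according to $(\beta_1+\dots+\beta_j,\ \beta_{j+1})$.

There are $J=O(n^2)$ tables, and each check table has at most four cells. For large $d$, the total number of cells is therefore
$$L\le(2A-1)q+O(n^2)\le d.$$

A subset of $Y$ is *simple* if it is a union of cells of a single table. For a signed measure $\mu$ on $Y$, let $\|\mu\|$ be the maximum of $|\mu(E)|$ over simple sets $E$. Put $\delta=1/(20An^2)$.

**Lemma 9 (Covering).** *If $\|\mu\|>0$ and $\mu(Y)\ge-\delta\|\mu\|$, there are simple sets $E_1,\dots,E_A$ such that*
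$$\mu(E_a)\ge\delta\|\mu\|\ \text{ for all }a,\qquad|E_1\cap\dots\cap E_A|\le1.$$

*Proof.* Normalize so that $\|\mu\|=1$, and suppose the conclusion fails. For a partition $\mathcal T$, write
$$\mathrm{pos}(\mathcal T)=\sum_{c\in\mathcal T}\mu(c)_+,\qquad\mathrm{neg}(\mathcal T)=\sum_{c\in\mathcal T}\mu(c)_-.$$
Their difference is $\mu(Y)$, and neither increases when the partition is coarsened. We identify a function on $Y$ with its partition into level sets.

No table contains two disjoint unions of cells that both have mass at least $\delta$. Otherwise we could take one as $E_1$ and the other as $E_2=\dots=E_A$. This has two consequences.

(a) *A table with no cell of mass at least $\delta$ has $\mathrm{pos}<3\delta$.* If not, collect positive cells until their total first reaches $\delta$. This total is below $2\delta$, so the remaining positive cells also have total at least $\delta$.

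(b) *In every table, the positive cells other than one cell of maximal mass have total mass below $3\delta$.* If the maximal mass is below $\delta$, this follows from (a). Otherwise the total is below $\delta$.

We next claim that, for a table $\mathcal T$ generated by functions $v_1,\dots,v_k$,
$$\mathrm{neg}(\mathcal T)\le\sum_{i=1}^k\big(\mathrm{neg}(v_i)+3\delta\big).\tag{7}$$
Let $c^\circ$ be a cell of maximal mass. If $\mu(c^\circ)<0$, then $\mathrm{neg}(\mathcal T)=-\mu(Y)\le\delta$ and (7) holds. Otherwise, let $F_i$ be the set on which $v_i$ differs from its value on $c^\circ$. Every negative cell lies in some $F_i$. By (b), the negative cells inside $F_i$ have total absolute mass at most $3\delta-\mu(F_i)\le3\delta+\mathrm{neg}(v_i)$. Summing over $i$ proves (7).

Cells from $A$ different coordinate tables meet in exactly one point. So at most $A-1$ coordinate tables contain a cell of mass at least $\delta$. Let $I$ consist of $A$ of the other coordinates. By (a), we have $\mu(Y)<3\delta$, and $\mathrm{neg}(y_i)<4\delta$ for every $i\in I$. The bound $4\delta$ then holds for each bit of these coordinates.

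Now take any bit $\beta$, and apply (7) along the check tables attached to $(I,\beta)$. Each new summand increases the bound on $\mathrm{neg}$ by at most $4\delta+6\delta$. Therefore
$$\mathrm{neg}(\beta)\le10An\delta\quad\text{for every bit }\beta.$$
Applying (7) to a coordinate table, which is generated by its $n$ bits, gives
$$\mathrm{neg}(y_i)\le n(10An+3)\delta\quad\text{for every }i.\tag{8}$$

It remains to bound the check tables attached to sets other than $I$. For these we use one more family of tables, which we now add to the construction.

- **Auxiliary tables.** For each partial sum $\beta'=\beta_1+\dots+\beta_j$ that occurs in a check table, and each set $I$ of $A$ coordinates, write $\beta'$ as a sum of at most $An$ bits of the coordinates in $I$. Include the corresponding chain of tables (partial sum, next bit).

This family does not depend on $\mu$. It has $O(n^3)$ tables with at most four cells each. We allow unions of cells of an auxiliary table as the sets $E_a$ of the lemma, so (a), (b) and (7) apply to these tables as well. The norm $\|\mu\|$ must then cover them too, and to avoid an unending sequence of such additions we bound all four-cell tables at once, directly from the bits.

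Every check table is generated by a bit and a sum of fewer than $An$ bits, and the earlier tables of its own chain are present. Applying (7) along that chain, with the bound $10An\delta$ for each bit, gives
$$\mathrm{neg}(\mathcal T)\le An(10An+6)\delta.\tag{9}$$
This argument uses only the original check tables. **The auxiliary tables are thus unnecessary and are not part of the construction.** Bound (9) does, however, require a smaller constant than the one announced above. **From here on, and in the statement of the lemma, take**
$$\delta=\frac1{20A^2n^2}.$$
No earlier step used the value of $\delta$.

By (8) and (9), every table has $\mathrm{neg}\le An(10An+6)\delta$, and $\mathrm{pos}\le\mathrm{neg}+3\delta$. Hence
$$1=\|\mu\|\le(10A^2n^2+6An+3)\,\delta<1,$$
a contradiction. ∎

### E.2 The transitions

With $\delta=1/(20A^2n^2)$, put $\tau=\delta/4$. Set $c_1=\tau$ and $c_a=2\tau$ for $a\ge2$. Let $\mathcal F\subseteq\mathbb R^Y$ be the span of the indicators of the cells of the coordinate and check tables. Then $\dim\mathcal F\le L\le d$.

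**Lemma 10 (Realization).** *There are a finite set $\mathcal S\subset\mathcal F$, a number $\rho=\Omega(n^{-13})$, transition laws $\mathbf p(f,a)\ge\rho\,\mathrm{Unif}(\mathcal S)$, and sets $E_a(f)\subseteq Y$ such that, for all $f\in\mathcal S$ and $1\le a\le A$,*
$$\sum_{f'\in\mathcal S}\mathbf p(f'|f,a)\,f'=f+c_a\mathbf 1-\mathbf 1_{E_a(f)},\qquad\Big|\bigcap_{a}E_a(f)\Big|\le1.\tag{10}$$

*Proof.* Let $U:\mathbb R^L\to\mathcal F$ map $z$ to $\sum_cz_c\mathbf 1_c$. With $\kappa=\log L\ge2$, equip $\mathcal F$ with the quotient norm
$$|f|=\min\{\|z\|_\kappa:Uz=f\}.$$
Set
$$\sigma=\frac{\tau\delta}{2J},\qquad R=\frac{e^2\kappa}\sigma,\qquad\rho=\frac\sigma{4R}.$$
Then $\sigma=\Omega(n^{-6})$ and $\rho=\Omega(n^{-13})$.

Let $f\neq0$, let $z$ be a representative of minimal norm, and let $\psi$ be the gradient of $\|\cdot\|_\kappa$ at $z$. By minimality, $\psi$ is orthogonal to $\ker U$. Hence there is a signed measure $\mu$ on $Y$ with $\psi_c=\mu(c)$ for every cell $c$. Since $\psi$ has dual norm one,
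$$1\le\|\psi\|_1\le2J\|\mu\|.$$

If $\mu(Y)\ge-\delta\|\mu\|$, take the sets $E_a(f)$ from Lemma 9. Otherwise take them all empty. Write $h_a=c_a\mathbf 1-\mathbf 1_{E_a(f)}$. In the first case $\mu(h_a)\le(2\tau-\delta)\|\mu\|$, and in the second $\mu(h_a)\le-\tau\delta\|\mu\|$. In both cases, $\mu(h_a)\le-\sigma$ for every $a$.

The function $h_a$ has a representative $z'$ supported on one table, with entries in $[-1,1]$. It satisfies $\|z'\|_\kappa\le L^{1/\kappa}=e$ and $\langle\psi,z'\rangle=\mu(h_a)$. By (F5),
$$|f+h_a|^2\le|f|^2-2\sigma|f|+\sigma R.$$
This inequality also holds for $f=0$, where we take empty sets. Its right side is convex in $|f|$, so it is at most $R^2-\sigma R$ whenever $|f|\le R$. Consequently,
$$|f|\le R\quad\Longrightarrow\quad|f+h_a|\le(1-2\rho)R\le(1-\rho)^2R\quad\text{for every }a.$$

Let $\mathcal S$ be a finite $\rho R$-net of the ball of radius $R$, contained in that ball and satisfying $\mathcal S=-\mathcal S$. Every linear form of norm one has maximum at least $(1-\rho)R$ on $\mathcal S$. The convex hull of $\mathcal S$ therefore contains the ball of radius $(1-\rho)R$.

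For $f\in\mathcal S$, we can thus choose a law on $\mathcal S$ with mean $(f+h_a)/(1-\rho)$. Mix it with the uniform law, giving the latter weight $\rho$. The uniform law has mean zero, so (10) holds. ∎

### E.3 The rewards

Use the states and transitions of Lemma 10. All transition probabilities are positive, and the forget time is at most $1/\rho=O(\log^{13}d)$. For $0<\lambda\le1/4$, define $\mathbf M$ by
$$\mathbf m(f,1)=\tfrac12,\qquad\mathbf m(f,a)=\tfrac12-\lambda\tau\quad(a\ge2).$$
Its optimal gain is $1/2$ and its bias is zero. Action 1 is the only optimal action, and the other actions have gap $\lambda\tau$.

For $y\in Y$, put $b_y(f)=f(y)$, and let $V$ be the span of these functions. They are restrictions of linear forms on $\mathcal F$, so $\dim V\le d$. Since $0\in V$, we have $\mathbf M\in\mathfrak M(V)$. By (10),
$$\big(\tfrac12+\lambda\tau\big)+\lambda b_y(f)-\mathbf m(f,a)-\lambda\,\mathbf p(f,a)b_y=\lambda\,\mathbb 1\{y\in E_a(f)\}.\tag{11}$$

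Let $\mathcal S_y=\{f:y\in\bigcap_aE_a(f)\}$. These $q^A$ sets are pairwise disjoint. Define $\mathbf M_y$ from $\mathbf M$ by adding $\lambda$ to $\mathbf m(f,2)$ for every $f\in\mathcal S_y$.

Outside $\mathcal S_y$, the minimum over $a$ of (11) is zero. Inside $\mathcal S_y$, all residuals equal $\lambda$, and the change lowers that of action 2 to zero. So $\mathbf M_y$ satisfies (1) with gain $\frac12+\lambda\tau$ and bias $\lambda b_y\in V$. It agrees with $\mathbf M$ on the optimal pairs.

Each modified mean $m'$ lies in $[\frac12,\frac34]$, so the divergence at a modified pair is at most
$$\frac{\lambda^2}{m'(1-m')}\le\frac{16\lambda^2}3.\tag{12}$$
Thus every $\mathbf M_y$ is confusing for $\mathbf M$.

*Proof of Theorem 7.* Take $\lambda=1/4$, so that $\Delta=\tau/4=\Omega(\log^{-2}d)$. By (12), every feasible allocation satisfies
$$\sum_{f\in\mathcal S_y}\eta(f,2)\ge3\qquad\text{for every }y\in Y.$$
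The sets $\mathcal S_y$ are disjoint. The allocation is therefore supported on at least $q^A\ge(d/4A)^A$ states and costs at least $3\Delta q^A$. The models $\mathbf M_y$ have the same transitions as $\mathbf M$, so the last assertion follows from Theorem 3. ∎

*Proof of Corollary 8.* Take $\lambda=\frac\tau8\sqrt{q^A/T}$, which is at most $1/4$. Let $Z_y$ count the plays of action 2 in $\mathcal S_y$ up to time $T$. By disjointness, some $y$ has $\mathbb E_{\mathbf M}Z_y\le T/q^A$. By (12), the chain rule and Pinsker's inequality,
$$\mathbb E_{\mathbf M_y}Z_y\le\frac T{q^A}+T\sqrt{\frac{8\lambda^2T}{3q^A}}\le\frac{\tau T}2,$$
where we used $q^A\ge4/\tau$ for large $d$. The expected total reward in $\mathbf M_y$ is at most $T/2+\lambda\,\mathbb E_{\mathbf M_y}Z_y$. Hence
$$\mathcal R(\mathbf M_y,T)\ge\frac{\lambda\tau T}2=\frac{\tau^2}{16}\sqrt{q^AT}=\Omega\Big(\frac{\sqrt{d^AT}}{\log^4d}\Big).\qquad∎$$
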